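\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Var}{\operatorname{Var}}

\title[Markov policies and relaxed controls]{Sharp Rates for the Implementation of Continuous-Time Relaxed Controls by Discrete-Time Markov Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

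\begin{abstract}
A relaxed feedback control is usually implemented on a grid of $N$ time steps by drawing the actions independently. When only the drift is controlled, Carmona and Lauri\`ere showed that this reproduces the relaxed trajectory with a strong error $O(N^{-1/2})$. We ask how small the error can be made by a controller who still looks only at the current time and state. With finitely many actions, systematic sampling lowers the sampling error to $O(N^{-2/3})$. When the actions and a nondegenerate noise enter additively, we show that the optimal rate over all Markov policies depends on the arithmetic of the action set. It is $N^{-2/3}$ for actions in a lattice, $N^{-7/10}$ for the actions $\{0,1,\sqrt2\}$, and $N^{-(5r-3d)/(7r-4d)+o(1)}$ for almost every set of $r+1>d$ actions in $\RR^d$. It is never better than $N^{-5/7}$. By comparison, the optimal rate is $N^{-1/2}$ for stationary policies and $N^{-1}$ for policies with memory.
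\end{abstract}

\maketitle

\section{\textbf{Introduction}}

A relaxed control prescribes a probability distribution over the actions, whereas a physical system receives one action at a time. Control theory closes this gap with the chattering lemma, which approximates a relaxed control by rapidly switching pure controls; see \cite{EKNJ}. Reinforcement Learning (RL) closes it by drawing an action at random at each step. Since \cite{WZZ} proposed relaxed controls as a model of exploration in continuous time, the accuracy of this second procedure has received much attention.

Bender and Thuan \cite{BT} proved a limit theorem for actions sampled on a grid. Jia, Ouyang and Zhang \cite{JOZ} obtained weak order $1$ and, for uncontrolled volatility, pathwise order $1/2$. Discretization errors for regularized RL are studied in \cite{PZZ}. Our starting point is the paper of Carmona and Lauri\`ere \cite{CL}. They compare the relaxed state with the Markov decision process in which $N$ actions are drawn from a feedback policy by means of independent uniform seeds. They bound the strong error by $CN^{-1/2}$ and give numerical evidence that this is sharp. They also point out that the chattering lemma is designed for open loop controls, and so does not cover the feedback policies of RL.

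These observations suggest a question. \emph{How closely can a relaxed trajectory be followed by a policy which depends only on the current time and state?} Independent draws are one option among many. A controller with memory can record the accumulated rounding error and correct it. This is the sum-up rounding of Sager, Bock and Diehl \cite{SBD}, whose error is $O(N^{-1})$. A Markov policy cannot do this, because the noise erases the information that would be needed.

We show that the answer lies strictly between the two known rates. For a finite action set, a change of seeds improves the sampling error of \cite{CL} from $N^{-1/2}$ to $N^{-2/3}$, under the same Lipschitz assumptions. For additive models, we then prove a lower bound valid for all Markov policies, pure or mixed, with no regularity imposed on them. It shows that $2/3$ is optimal when the actions lie in a lattice. For incommensurable actions one can do better, by exchanging short sequences of actions with almost the same total effect. We find the optimal exponent for badly approximable action sets and for almost every action set. For instance, it is $2/3$ for $\{0,1,2\}$ and $7/10$ for $\{0,1,\sqrt 2\}$. It never exceeds $5/7$.

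Several of our tools are classical. Systematic sampling comes from survey statistics \cite{Madow}, and equidistributed seeds replace random ones in Liu's version of the Glimm scheme \cite{Liu}. Kotlov \cite{Kotlov} recently used both periodic and independent seeds in qualitative approximation theorems for open loop relaxed controls. Quasi-Monte Carlo methods in RL \cite{ALCCS} correlate the seeds of different trajectories, while we have a single trajectory. Measuring the variance of an additive functional by comparing two bridges of a Markov chain is the idea behind the structure constants of Dolgopyat and Sarig \cite{DS}. Lemma~\ref{le:basis} is a standard transference argument \cite{Cassels}. To our knowledge, neither a rate better than $N^{-1/2}$ for Markov implementations of a state dependent relaxed policy, nor a lower bound over all such implementations, was previously available.

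Section~\ref{se:rules} introduces the dynamics and three classes of implementations. Section~\ref{se:systematic} treats systematic sampling. Section~\ref{se:main} contains the main theorem and its proof, and derives a quantitative chattering lemma in feedback form. Section~\ref{se:discussion} finds the optimal rates when the controller loses the clock or gains a memory.

\section{\textbf{Three Ways to Implement a Relaxed Policy}}
\label{se:rules}

\subsection{The Dynamics}
Fix $T>0$, $x_0\in\RR^d$ and a $d$-dimensional Brownian motion $W$. The action set $A$ is finite, with $m\ge2$ elements. The drift $b:\RR^d\times A\to\RR^d$ is bounded and Lipschitz in $x$. The volatility $\sigma:\RR^d\to\RR^{d\times d}$ and the policy $\pi=(\pi_a)_{a\in A}:\RR^d\to\mathcal P(A)\subset\RR^A$ are Lipschitz. The \emph{relaxed state} solves
\[
dX_t=\bar b(X_t)\,dt+\sigma(X_t)\,dW_t,\qquad X_0=x_0,\qquad \bar b(x)=\sum_{a\in A}b(x,a)\pi_a(x).
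\]
Let $h=T/N$, $t_n=nh$ and $\Delta W_n=W_{t_{n+1}}-W_{t_n}$. As in \cite{CL}, we consider the Euler scheme $\tilde X$ and the state $\hat X$ driven by actions $a_n\in A$, both started from $x_0$:
\begin{align*}
\tilde X_{n+1}&=\tilde X_n+h\,\bar b(\tilde X_n)+\sigma(\tilde X_n)\Delta W_n,\\
\hat X_{n+1}&=\hat X_n+h\,b(\hat X_n,a_n)+\sigma(\hat X_n)\Delta W_n.
\end{align*}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_2$ for the norm of $L^2(\PP)$, and $\{t\}$ for the fractional part of $t$. The variance of a vector is the trace of its covariance. The positive constants $c,C$ may change from line to line. They depend on the data, but not on $N$ or on the way the actions are chosen.

Suppose that $\sigma$ is constant and $f\in C_b^2$. By It\^o's formula, $\int_{t_n}^{t_{n+1}}(f(X_t)-f(X_{t_n}))dt$ is the sum of a term $O(h^2)$ and a martingale difference of $L^2$ norm $O(h^{3/2})$. Hence
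\begin{equation}
\label{fo:quadrature}
\Bigl\|\max_{n\le N}\Bigl|\int_0^{t_n}f(X_t)dt-h\sum_{i<n}f(X_{t_i})\Bigr|\Bigr\|_2\le Ch.
\end{equation}
If also $\bar b\in C_b^2$, Gronwall's inequality gives the classical estimate
\begin{equation}
\label{fo:euler}
\bigl\|\max_{n\le N}|X_{t_n}-\tilde X_n|\bigr\|_2\le Ch.
\end{equation}

\subsection{Rules for Choosing the Actions}

\begin{definition}
Let $\xi$ be a random element independent of $W$. In the formulas below, $u_n$ and $u$ are measurable $A$-valued functions, which may depend on $N$.
\begin{itemize}
\item A \emph{general rule} has the form $a_n=u_n(\hat X_0,\dots,\hat X_n,\xi)$.
\item A \emph{memoryless rule} has the form $a_n=u_n(\hat X_n,\xi)$.
\item A \emph{stationary rule} has the form $a_n=u(\hat X_n,U_n)$, where $\xi=(U_n)_n$ is a sequence of independent uniform variables.
\end{itemize}
A memoryless rule is \emph{pure} if it does not depend on $\xi$. It is \emph{faithful} if $u_n(x,\xi)$ has law $\pi(x)$ for each $n$ and each fixed $x$. The \emph{error} of a rule is
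\[
\cE=\bigl\|\max_{n\le N}|X_{t_n}-\hat X_n|\bigr\|_2.
\]
\end{definition}

Memoryless rules include all time dependent Markov policies, pure or mixed, with arbitrary dependence between the seeds. The rule of \cite{CL} is stationary and faithful. Since $\cE^2$ is an average over $\xi$, every memoryless rule can be made pure, without increasing its error, by fixing a suitable value of $\xi$.

\section{\textbf{A First Improvement by Systematic Sampling}}
\label{se:systematic}

Write $A=\{a^1,\dots,a^m\}$ and $F_l=\pi_{a^1}+\dots+\pi_{a^l}$, with $F_0=0$. The usual sampler is $\rho(x,u)=a^l$ for $F_{l-1}(x)\le u<F_l(x)$. We keep this sampler and change only the seeds. In this section the volatility may depend on the state and may be degenerate.

\begin{theorem}
\label{th:systematic}
Let $k=\lceil N^{1/3}\rceil$, and let $V_0,V_1,\dots$ be independent uniform variables on $[0,1)$, independent of $W$. Set
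\[
U_{jk+i}=\{V_j+i/k\}\quad(0\le i<k),\qquad a_n=\rho(\hat X_n,U_n).
\]
This rule is memoryless and faithful, and
\[
\bigl\|\max_{n\le N}|\tilde X_n-\hat X_n|\bigr\|_2\le CN^{-2/3}.
\]
\end{theorem}

\begin{proof}
Each $U_n$ is uniform, so the rule is faithful. Define
\begin{equation}
\label{fo:g}
g(x,u)=b(x,\rho(x,u))-\bar b(x)=\sum_{l<m}\bigl(b(x,a^l)-b(x,a^{l+1})\bigr)\bigl(\mathbf 1_{u<F_l(x)}-F_l(x)\bigr).
\end{equation}
For $(j+1)k\le N$, let $\Sigma_j$ be the sum of the $g(\hat X_n,U_n)$ over the block $jk\le n<(j+1)k$. Let $\cG_j$ be generated by $V_0,\dots,V_{j-1}$ and by $W$ up to time $t_{jk}$.

\vskip 4pt\noindent\textbf{Step 1: Size of a block.}
Let $\omega_j$ be the maximum of $|\hat X_n-\hat X_{jk}|$ over the block. The second moments of $\hat X_n$ are bounded, so Doob's inequality gives $\EE\,\omega_j^2\le Ckh$. For $t\in[0,1]$, the number of seeds of the block below $t$ is within $1$ of $kt$. In \eqref{fo:g}, we freeze the first factor at $\hat X_{jk}$ and bound $F_l(\hat X_n)$ above and below by $F_l(\hat X_{jk})\pm C\omega_j$. This gives $|\Sigma_j|\le C(1+k\omega_j)$, whence
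\[
\EE|\Sigma_j|^2\le C(1+k^3h)\le C.
\]

\vskip 4pt\noindent\textbf{Step 2: Bias of a block.}
We condition on $\cG_j$ throughout this step. Let $\check X_{jk}=\hat X_{jk}$ and $\check X_{n+1}=\check X_n+\sigma(\check X_n)\Delta W_n$. For $n$ in the block, $U_n$ is uniform and independent of $\check X_n$, so $g(\check X_n,U_n)$ is centered.

The difference $\hat X_n-\check X_n$ is the sum of a drift term bounded by $\|b\|_\infty kh$ and a martingale. By Gronwall's inequality, the difference has second moment at most $C(kh)^2$. The martingale therefore has second moment at most $C(kh)^3$, and its norm exceeds $kh$ with probability at most $Ckh$. Outside this event, $|\hat X_n-\check X_n|\le Ckh$. Then $|g(\hat X_n,U_n)-g(\check X_n,U_n)|\le Ckh$, unless $U_n$ is within $Ckh$ of some $F_l(\check X_n)$, which also has probability at most $Ckh$. Since $g$ is bounded, we obtain
\[
\bigl|\EE[\Sigma_j\,|\,\cG_j]\bigr|\le Ck^2h.
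\]

\vskip 4pt\noindent\textbf{Step 3: Conclusion.}
Let $S_n=\sum_{i<n}g(\hat X_i,U_i)$. An incomplete block contributes at most $Ck$. Applying Doob's inequality to the centered block sums, we get
\[
\bigl\|\max_{n\le N}|S_n|\bigr\|_2\le C\bigl(k+\sqrt{N/k}+Nkh\bigr)\le CN^{1/3}.
\]
Finally,
\[
\hat X_n-\tilde X_n=hS_n+\sum_{i<n}\Bigl[h\bigl(\bar b(\hat X_i)-\bar b(\tilde X_i)\bigr)+\bigl(\sigma(\hat X_i)-\sigma(\tilde X_i)\bigr)\Delta W_i\Bigr],
\]
and the inequalities of Doob and Gronwall finish the proof.
\end{proof}

\section{\textbf{The Optimal Rate for Memoryless Rules}}
\label{se:main}

\subsection{The Arithmetic of the Action Set}
In the rest of the paper the noise is additive, so that the time discretization error \eqref{fo:euler} is negligible, and the actions enter the drift additively.

\begin{assumption}
\label{as:additive}
The set $A\subset\RR^d$ is not contained in an affine hyperplane, $b(x,a)=b_0(x)+a$, and $\sigma$ is a constant invertible matrix. The functions $b_0$ and $\pi$ are of class $C_b^2$, and $\pi_a(x)\ge p_0>0$ for all $a$ and $x$. The mean action $\mu(x)=\sum_a a\,\pi_a(x)$ is not constant.
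\end{assumption}

Two sequences of actions of the same length have counts which differ by an element of
\[
Z=\Bigl\{z\in\ZZ^A:\ \sum_a z_a=0\Bigr\}.
\]
Their sums then differ by $\lambda(z)$, where $\lambda:\RR^A\to\RR^d$ is the linear map $\lambda(z)=\sum_a z_a\,a$. The group $\lambda(Z)$ is free abelian, of some rank $r$ with $d\le r\le m-1$. We set
\[
\nu=\frac rd-1,\qquad \theta=\frac{5\nu+2}{7\nu+3}=\frac{5r-3d}{7r-4d}.
\]
For $\eta\ge0$, we say that $A$ satisfies $(\mathrm D_\eta)$ if there is $c>0$ such that
\[
|\lambda(z)|\ge c\,|z|^{-\nu-\eta}\qquad\text{for all $z\in Z$ with }\lambda(z)\neq0.
\]

\begin{theorem}
\label{th:main}
Let Assumption~\ref{as:additive} hold, and let $E_N$ be the infimum of $\cE$ over all memoryless rules. The following statements hold as $N\to\infty$.
\begin{itemize}
\item[(i)] In all cases, $cN^{-5/7}\le E_N\le CN^{-2/3}$.
\item[(ii)] If $A$ satisfies $(\mathrm D_0)$, then $cN^{-\theta}\le E_N\le CN^{-\theta}$.
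\item[(iii)] If $A$ satisfies $(\mathrm D_\eta)$ for every $\eta>0$, then $E_N=N^{-\theta+o(1)}$.
\end{itemize}
Each upper bound is attained by a faithful rule, and also by a pure rule.
\end{theorem}

\begin{remark}
Here are the main examples.

(a) If $A$ lies in a translate of a lattice, then $r=d$, $(\mathrm D_0)$ holds and $\theta=2/3$. This covers all sets of $d+1$ actions and all sets of actions with rational coordinates. For them, systematic sampling has the optimal rate.

(b) Let $A=\{0,1,\alpha,\dots,\alpha^{r-1}\}\subset\RR$, with $\alpha$ algebraic of degree $r$. The product of the $r$ conjugates of a nonzero $\lambda(z)$ is a nonzero rational with bounded denominator, and each conjugate is $O(|z|)$. Thus $(\mathrm D_0)$ holds. For $r=2,3,4,\dots$ the exponents are $7/10$, $12/17$, $17/24,\dots$ They tend to $5/7$, so neither exponent in (i) can be improved.

(c) If $m>d$, almost every $A\in(\RR^d)^m$ has $r=m-1$ and falls under (iii). Indeed, in a bounded region, the condition $|\lambda(z)|\le|z|^{-\nu-\eta}$ defines a set of measure $O(|z|^{-r-d\eta})$. These measures are summable over $Z\setminus\{0\}$, and the Borel--Cantelli lemma applies.
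\end{remark}

The following heuristic may help in reading the proof. Over $k$ steps, the sum of the $\mu(\hat X_n)$ fluctuates by $\sqrt{k^3h}$ even when both endpoints of the path are known. Ignoring these fluctuations costs a total variance $k^2$. To follow them, the rule must change some number $L$ of its $k$ actions when the state moves by $\sqrt{kh}$, and arithmetic requires $L^{-\nu}\lesssim\sqrt{k^3h}$. The path crosses the resulting switching surfaces at random, which costs a total variance $LNk^{-3/2}$. Balancing the two costs gives an error $hk\approx N^{-\theta}$.

\subsection{Preliminaries}
A linear change of coordinates preserves our assumptions, so we take $\sigma=I$. Let $K$ be a bound for $|b|$, and define
\[
R_n=\sum_{i<n}\bigl(a_i-\mu(\hat X_i)\bigr),\qquad R^*=\max_{n\le N}|R_n|.
\]
We have $\hat X_n-\tilde X_n=hR_n+h\sum_{i<n}(\bar b(\hat X_i)-\bar b(\tilde X_i))$. By the Lipschitz property of $\bar b$, Gronwall's inequality and \eqref{fo:euler}, every rule satisfies
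\begin{equation}
\label{fo:reduction}
ch\|R^*\|_2-Ch\le\cE\le Ch\|R^*\|_2+Ch.
\end{equation}
Let $Y_n=x_0+W_{t_n}$. For a memoryless rule and a fixed value of $\xi$, the law of $(\hat X_i)_{i\le n}$ has the following density with respect to the law of $(Y_i)_{i\le n}$:
\begin{equation}
\label{fo:girsanov}
\mathcal L_n=\exp\sum_{i<n}\Bigl(\beta_i\cdot(Y_{i+1}-Y_i)-\frac h2|\beta_i|^2\Bigr),\qquad \beta_i=b_0(Y_i)+u_i(Y_i,\xi).
\end{equation}
It satisfies $\EE\,\mathcal L_n^2\le e^{K^2T}$. The next lemma is a simple case of the Gaussian bounds of \cite{LM}.

\begin{lemma}
\label{le:density}
For each ball $B$ there is $c>0$ such that, for every memoryless rule and all $N/2\le n\le N$, the density of $\hat X_n$ is at least $c$ on $B$.
\end{lemma}

\begin{proof}
We may fix $\xi$. The density of $\hat X_n$ at $x$ is that of $Y_n$ multiplied by $\EE[\mathcal L_n|Y_n=x]$. Under this conditioning, $Y_{i+1}-Y_i$ has mean $(x-Y_i)/(n-i)$ given the past, and the expected norm of this vector is at most $|x-x_0|/n+\sqrt{dh/(n-i)}$. Therefore
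\[
\EE[\log\mathcal L_n\,|\,Y_n=x]\ge-K\bigl(|x-x_0|+2\sqrt{dT}\bigr)-K^2T/2,
\]
and we conclude by Jensen's inequality.
\end{proof}

Let $H\subset\RR^A$ be the real span of $Z$. We need a basis of $H$ made of changes in the counts which have little effect on the drift.

\begin{lemma}
\label{le:basis}
Assume $(\mathrm D_\eta)$. For each $\ell\ge1$ there is a basis $e_1,\dots,e_{m-1}$ of $H$, contained in $Z$, such that
\[
|e_l|\le C\ell^{1+r\eta},\qquad|\lambda(e_l)|\le C\ell^{-\nu+r\eta},
\]
and the coordinates of any $v\in H$ in this basis are bounded by $C\ell^{\nu+r^2\eta}|v|$.
\end{lemma}

\begin{proof}
Since $\lambda(Z)$ is free, we can write $Z=Z'\oplus(Z\cap\ker\lambda)$ with $Z'$ of rank $r$. The map $\lambda$ is injective on $Z'$ and maps its real span $H'$ onto $\RR^d$. Consequently the symmetric convex body
\[
\cK=\{z\in H':\ |z|\le\ell,\ |\lambda(z)|\le\ell^{-\nu}\}
\]
has volume comparable to $\ell^{r-d}\ell^{-\nu d}=1$. Let $\tau_i$ be the least $t$ such that $t\cK$ contains $i$ linearly independent points of $Z'$. Condition $(\mathrm D_\eta)$ gives $\tau_1\ge c\ell^{-\eta}$. Minkowski's second theorem \cite{Cassels} states that $\tau_1\cdots\tau_r\operatorname{vol}(\cK)\le2^r\det Z'$. Hence $\tau_r\le C\ell^{r\eta}$.

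Choose independent $e_1,\dots,e_r\in Z'\cap\tau_r\cK$. Their determinant is at least $\det Z'$ in absolute value, while that of any $r$ points of $t\cK$ is at most $r!\,t^r\operatorname{vol}(\cK)$. By Cramer's rule, the points of $\cK$ have coordinates bounded by $C\ell^{r^2\eta}$. Moreover, $C\ell^\nu\cK$ contains the unit ball of $H'$. We complete the family with a fixed basis of $Z\cap\ker\lambda$.
\end{proof}

\subsection{Construction of a Rule}
We now apply systematic sampling to words of $L$ actions, rounding their counts in the basis just constructed.

\begin{proposition}
\label{pr:upper}
Let $L,J\ge1$ be integers, $k=LJ$, $\epsilon>0$ and $\Lambda\ge1$. Let $e_1,\dots,e_{m-1}\in Z$ be a basis of $H$ with $\sum_l|e_l|\le p_0L$ and $|\lambda(e_l)|\le\epsilon$, in which the coordinates of any $v\in H$ are bounded by $\Lambda|v|$. Then some faithful memoryless rule satisfies
\[
\|R^*\|_2^2\le C\Bigl(k^2+\frac Nk\,\Theta\Bigr),\qquad
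\Theta=\epsilon^2+\epsilon^2\Lambda^2k^3h+kL\Lambda\sqrt h+kL^4\Lambda^2h,
\]
where $C$ does not depend on $L$, $J$, $\epsilon$, $\Lambda$ or the basis.
\end{proposition}

\begin{proof}
\textbf{Step 1: The rule.}
Define $y(x)\in\RR^{m-1}$, and $\kappa(q)\in\ZZ^A$ for $q\in\ZZ^{m-1}$, by
\[
L\pi(x)=L\delta_{a^1}+\sum_l y_l(x)e_l,\qquad \kappa(q)=L\delta_{a^1}+\sum_l q_le_l.
\]
The first and second derivatives of $y$ are bounded by $CL\Lambda$. The entries of $\kappa(q)$ sum to $L$, and we call $q$ \emph{admissible} if they are nonnegative. Since $\sum_l|e_l|\le p_0L$, this is the case whenever $|q-y(x)|_\infty\le1$ for some $x$.

For admissible $q$, list the pairs $(i/\kappa_a(q),a)$, with $a\in A$ and $1\le i\le\kappa_a(q)$, in nondecreasing order of their first entries. Their second entries form a word of length $L$, which we extend to a periodic sequence $(w^q_s)_{s\ge0}$. A prefix of the list ending with first entry $t$ contains between $t\kappa_a(q)-1$ and $t\kappa_a(q)$ copies of $a$. Its length $n$ thus lies in $[tL-m,tL]$, and the number of copies of $a$ is within $m$ of $n\kappa_a(q)/L$. It follows that the vectors
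\[
\phi^q_s=w^q_s-\lambda(\kappa(q))/L
\]
have sum zero over a period, and sum of norm at most $C$ over any interval of indices.

We divide time into blocks of length $k$, each made of $J$ periods of length $L$. The seed $\xi$ consists of independent variables $V_j$, uniform on $[0,1)^{m-1}$, and $S_{j,i}$, uniform on $\{0,\dots,L-1\}$. For $n=jk+iL+s$, with $0\le i<J$ and $0\le s<L$, set
\[
U_{j,i}=\{V_j+(i/J)(1,\dots,1)\},\qquad q_n(x)=\lfloor y(x)+U_{j,i}\rfloor,\qquad u_n(x,\xi)=w^{q_n(x)}_{s+S_{j,i}}.
\]
Integer and fractional parts are taken coordinatewise. Given $q_n(x)$, the action has law $\kappa(q_n(x))/L$. Since $\EE\,q_n(x)=y(x)$, the rule is faithful.

\vskip 4pt\noindent\textbf{Step 2: Reduction to one block.}
Let $R_n^0=\sum_{i<n}(u_i(Y_i,\xi)-\mu(Y_i))$. By \eqref{fo:girsanov} and the Cauchy--Schwarz inequality,
\[
\|R^*\|_2^2\le C\bigl(\EE\max_{n\le N}|R_n^0|^4\bigr)^{1/2}.
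\]
Let $\Sigma_j=R^0_{(j+1)k}-R^0_{jk}$, and let $\cG_j$ be generated by $Y_0,\dots,Y_{jk}$ and the seeds of the earlier blocks. The rule is faithful and $Y$ is independent of $\xi$, so the $\Sigma_j$ are martingale differences. They are bounded by $Ck$, as are the sums over incomplete blocks. We use the Burkholder--Rosenthal inequality \cite[Theorem 21.1]{Burkholder}:
\[
\EE\max_p\Bigl|\sum_{j<p}\Sigma_j\Bigr|^4\le C\,\EE\Bigl(\sum_j\EE\bigl[|\Sigma_j|^2\,\big|\,\cG_j\bigr]\Bigr)^2+C\,\EE\max_j|\Sigma_j|^4.
\]
It therefore suffices to prove $\EE|\Sigma_0|^2\le C\Theta$, uniformly in the starting point $Y_0$. We drop the index $j=0$ and write $q_n=q_n(Y_n)$. Since $\mu=\lambda\circ\pi$, we have $\Sigma_0=P+\sum_{i<J}G_i$, where
\[
P=\frac1L\sum_l\lambda(e_l)\sum_{n<k}\bigl(q_{n,l}-y_l(Y_n)\bigr),\qquad G_i=\sum_{s<L}\phi^{q_{iL+s}}_{s+S_i}.
\]

\vskip 4pt\noindent\textbf{Step 3: The rounding error.}
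For every real $t$ and every $l$, we have $|\sum_{i<J}(\lfloor t+(U_i)_l\rfloor-t)|\le1$. Let $\omega=\max_{n<k}|y(Y_n)-y(Y_0)|_\infty$. Taking $t=y_l(Y_0)\pm\omega$ and using the monotonicity of the integer part, we find $|P|\le(m-1)\epsilon(1+2J\omega)$. As $\EE\,\omega^2\le CL^2\Lambda^2kh$, this gives
\[
\EE|P|^2\le C(\epsilon^2+\epsilon^2\Lambda^2k^3h).
\]

\vskip 4pt\noindent\textbf{Step 4: The error from changing words within a period.}
Given $Y$ and $V$, the $G_i$ are independent and centered, thanks to the shifts $S_i$. Since $JL=k$, it remains to show that
\begin{equation}
\label{fo:period}
\EE|G_i|^2\le C\bigl(L^2\Lambda\sqrt h+L^5\Lambda^2h\bigr).
\end{equation}
We condition on $S=S_i$ and on $Y_{iL}=x$, and renumber the times of the period as $0\le s<L$. The vector $U=U_i$ is still uniform on the cube and independent of the path.

Let $\omega'=\max_{s,s'}|y(Y_s)-y(Y_{s'})|_\infty$. Given the path, each coordinate of $s\mapsto q_s$ is nonconstant with probability at most $\omega'$, independently of the others. Consider the event that $\omega'\ge1$ or that at least two coordinates are nonconstant. Its probability is at most $C\,\EE\,\omega'^2\le CL^3\Lambda^2h$. As $|G_i|\le CL$, it contributes at most $CL^5\Lambda^2h$ to \eqref{fo:period}.

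Outside this event, either $q_s$ is constant and $G_i=0$, or $q_s$ takes two admissible values $q$ and $q'$, where $q'$ is obtained by adding $1$ to some coordinate $q_l$. In the latter case $|q-y(x)|_\infty\le2$, and
\[
G_i=\sum_{s<L}\psi_s\,\mathbf 1_{y_l(Y_s)\ge q_l+1-U_l},\qquad\psi_s=\phi^{q'}_{s+S}-\phi^q_{s+S}.
\]
Given $x$, there are boundedly many possible pairs $(q,l)$. For each of them $\psi$ is deterministic under our conditioning, and its partial sums $\Psi_s=\psi_0+\dots+\psi_s$ satisfy $|\Psi_s|\le C$ and $\Psi_{L-1}=0$. Integrating over $U_l$, we bound the contribution of this pair by
\begin{equation}
\label{fo:energy}
\EE\int_\RR\Bigl|\sum_s\psi_s\mathbf 1_{y_l(Y_s)\ge t}\Bigr|^2dt=-\frac12\sum_{s,s'}\psi_s\cdot\psi_{s'}\;\EE|y_l(Y_s)-y_l(Y_{s'})|.
\end{equation}
Here we used the identity $|\sum_s\psi_s\chi_s|^2=-\frac12\sum_{s,s'}\psi_s\cdot\psi_{s'}(\chi_s-\chi_{s'})^2$, valid for real $\chi_s$ when $\sum_s\psi_s=0$. Taylor's formula at $x$ gives
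\[
\EE|y_l(Y_s)-y_l(Y_{s'})|=c_1\sqrt h\,|\nabla y_l(x)|\,|s-s'|^{1/2}+O(L^2\Lambda h),
\]
where $c_1$ is the first absolute moment of a standard Gaussian variable. The remainders contribute at most $CL^4\Lambda h\le CL^5\Lambda^2h$ to \eqref{fo:energy}. For the main term, two summations by parts give
\[
\sum_{s,s'}\psi_s\cdot\psi_{s'}|s-s'|^{1/2}=\sum_{s,s'}\Psi_s\cdot\Psi_{s'}\,\varrho(s-s'),
\]
with $\varrho(n)=2|n|^{1/2}-|n+1|^{1/2}-|n-1|^{1/2}$. Since $\sum_n|\varrho(n)|<\infty$, this is $O(L)$. Together with $|\nabla y_l|\le CL\Lambda$, this proves \eqref{fo:period}.
\end{proof}

\subsection{A Lower Bound for All Memoryless Rules}

\begin{proposition}
\label{pr:lower}
For each $c_0>0$ there are $c>0$ and $N_0$ with the following property. Let $N\ge N_0$, let $k$ be an integer with $2\le k\le\sqrt N$, let $L>0$, and set $\gamma=c_0\sqrt{k^3h}$. Suppose that
\begin{equation}
\label{fo:gap}
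z\in Z,\quad|z|\le L\qquad\Longrightarrow\qquad\lambda(z)=0\quad\text{or}\quad|\lambda(z)|\ge\gamma.
\end{equation}
Then every memoryless rule satisfies $\EE|R_N|^2\ge c\min\{k^2,\,LNk^{-3/2}\}$.
\end{proposition}

\begin{proof}
By conditioning on $\xi$, we may assume that the rule is pure. Then $\hat X$ is a Markov chain and $R_n=\sum_{i<n}f_i(\hat X_i)$, with $f_i=u_i-\mu$. Write $\cV=\EE|R_N|^2$. Given the states at times $n_0<n_1<\dots<n_p\le N$, the pieces into which these times cut the path are independent. Thus
\begin{equation}
\label{fo:bridges}
\cV\ge\sum_{j<p}\EE\Var\bigl(R_{n_{j+1}}-R_{n_j}\,\big|\,\hat X_{n_j},\hat X_{n_{j+1}}\bigr).
\end{equation}
We use this inequality first with gaps of length $2$, and then with gaps of length $k$. Fix a closed ball $B_0$ on which the Jacobian matrix $\nabla\mu$ is never zero, and let $B_1$ be its $1$-neighborhood.

\vskip 4pt\noindent\textbf{Step 1: The cost of switching.}
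For $N/2+1\le n<N$, set
\[
\vartheta_n=\EE\Var\bigl(f_n(\hat X_n)\,\big|\,\hat X_{n-1},\hat X_{n+1}\bigr).
\]
Applying \eqref{fo:bridges} to the even times and to the odd times gives $\sum_n\vartheta_n\le2\cV$.

Partition $\RR^d$ into cubes $Q$ of side $\sqrt h$, and let $Q^*$ be the concentric cube of side $3\sqrt h$. Suppose that $Q$ meets $B_1$. By Lemma~\ref{le:density} and the boundedness of the drift, the density of $(\hat X_{n-1},\hat X_n,\hat X_{n+1})$ is at least $ch^{-d}$ on $Q\times Q^*\times Q$. These product sets are disjoint and $\operatorname{vol}(Q)^2=h^d$, so
\[
\vartheta_n\ge c\sum_{Q\cap B_1\ne\emptyset}\ \min_v\int_{Q^*}|f_n(x)-v|^2dx.
\]
Consequently $\int_{B_1}|f_n(x+\zeta)-f_n(x)|^2dx\le C\vartheta_n$ whenever $|\zeta|\le\sqrt h$. Now $A$ is finite and $\mu$ is Lipschitz. For large $N$, the integrand is therefore at least $c$ wherever $u_n(x+\zeta)\ne u_n(x)$. Cutting a segment into pieces of length at most $\sqrt h$, we conclude that for all $\zeta,\zeta'$ in the unit ball,
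\begin{equation}
\label{fo:switching}
\operatorname{vol}\{x\in B_0:\ u_n(x+\zeta)\ne u_n(x+\zeta')\}\le C\vartheta_n\Bigl(1+\frac{|\zeta-\zeta'|}{\sqrt h}\Bigr).
\end{equation}

\vskip 4pt\noindent\textbf{Step 2: Two paths with the same endpoints.}
Let $j$ range over the indices with $[jk,(j+1)k]\subset[N/2+1,N]$. For large $N$, their number is between $N/(4k)$ and $N/k$. Let $\Sigma_j=R_{(j+1)k}-R_{jk}$, and let $g_j(\hat X_{jk},\hat X_{(j+1)k})$ be its conditional mean given the two endpoints. By \eqref{fo:bridges}, Markov's inequality and Lemma~\ref{le:density},
\[
\cV\ge c\gamma^2\sum_j\int_{B_0}\PP\Bigl(|\Sigma_j-g_j(x,\hat X_{(j+1)k})|\ge\gamma/8\ \Big|\ \hat X_{jk}=x\Bigr)dx.
\]
Over $k$ steps, the law of the chain has relative entropy at most $K^2kh/2$ with respect to that of the driftless walk. By Pinsker's inequality, removing the drift changes each probability by at most $K\sqrt{kh}$.

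Let $(\zeta_i)_{i\le k}$ and $(\zeta_i')_{i\le k}$ both have the law of $(W_{t_i})_{i\le k}$, with $\zeta_k=\zeta_k'$, and be independent given this common endpoint. Put $\Sigma_{j,x}(\zeta)=\sum_{i<k}f_{jk+i}(x+\zeta_i)$. If $\Sigma_{j,x}(\zeta)$ and $\Sigma_{j,x}(\zeta')$ are at least $\gamma/4$ apart, one of them is at least $\gamma/8$ away from $g_j(x,x+\zeta_k)$. Hence
\begin{equation}
\label{fo:two_paths}
\cV\ge c\gamma^2\sum_j\int_{B_0}\Bigl[\frac12\PP\bigl(|\Sigma_{j,x}(\zeta)-\Sigma_{j,x}(\zeta')|\ge\gamma/4\bigr)-K\sqrt{kh}\Bigr]dx.
\end{equation}

\vskip 4pt\noindent\textbf{Step 3: The arithmetic obstruction.}
We have $\Sigma_{j,x}(\zeta)-\Sigma_{j,x}(\zeta')=\lambda(z_{j,x})-\Xi_x$, where
\[
z_{j,x}=\sum_{i<k}\bigl(\delta_{u_{jk+i}(x+\zeta_i)}-\delta_{u_{jk+i}(x+\zeta_i')}\bigr)\in Z,\qquad
\Xi_x=\sum_{i<k}\bigl(\mu(x+\zeta_i)-\mu(x+\zeta_i')\bigr).
\]
The variable $\Xi_x$ does not depend on the rule. By Taylor's formula, it equals $\nabla\mu(x)\sum_{i<k}(\zeta_i-\zeta_i')$ up to a remainder of $L^1$ norm at most $Ck^2h\le C\gamma\sqrt{kh}$. The sequence $\zeta-\zeta'$ is the difference of two independent Gaussian bridges, so its sum is centered Gaussian with covariance $\frac16(k^3-k)hI$. Also $kh\le TN^{-1/2}$, and $\nabla\mu$ is continuous and nonzero on the compact set $B_0$. Therefore there is $p_1>0$ such that, for large $N$ and all $x\in B_0$, the event
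\[
\Omega_x=\bigl\{\gamma/4\le|\Xi_x|\le\gamma/2\bigr\}\cap\Omega',\qquad\Omega'=\bigl\{|\zeta_i|\le1,\ |\zeta_i'|\le1\text{ for all }i\bigr\},
\]
has probability at least $p_1$. On $\Omega_x\cap\{|z_{j,x}|\le L\}$, assumption \eqref{fo:gap} gives $|\lambda(z_{j,x})-\Xi_x|\ge\gamma/4$.

Next, $|z_{j,x}|$ is at most twice the number of times at which the two paths receive different actions. We use Markov's inequality, Fubini's theorem, \eqref{fo:switching} and $\EE|\zeta_i-\zeta_i'|\le C\sqrt{kh}$ to get
\[
\sum_j\int_{B_0}\PP\bigl(\Omega'\cap\{|z_{j,x}|>L\}\bigr)dx\le\frac{C\sqrt k}{L}\sum_n\vartheta_n\le\frac{C\sqrt k}{L}\,\cV.
\]
For large $N$, inequality \eqref{fo:two_paths} now yields
\[
\cV\ge\gamma^2\Bigl(c\,\frac Nk-C\,\frac{\sqrt k}{L}\,\cV\Bigr).
\]
If the second term in the parentheses is at least half the first, then $\cV\ge cLNk^{-3/2}$. Otherwise $\cV\ge c\gamma^2N/k\ge ck^2$.
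\end{proof}

\subsection{Choice of the Parameters}

\begin{proof}[Proof of Theorem~\ref{th:main}]
\textbf{Step 1: Upper bounds.}
The upper bound in (i) follows from Theorem~\ref{th:systematic} and \eqref{fo:euler}. Assume now $(\mathrm D_\eta)$, and let $\ell=N^{1/(14\nu+6)}$. By Lemma~\ref{le:basis}, Proposition~\ref{pr:upper} applies with
\[
L=\lceil C\ell^{1+r\eta}\rceil,\qquad J=\lceil\ell^{4\nu+1}\rceil,\qquad\epsilon=C\ell^{-\nu+r\eta},\qquad\Lambda=C\ell^{\nu+r^2\eta}.
\]
If $\eta=0$, then $k$ is of order $\ell^{4\nu+2}=N^{1-\theta}$. The first three terms of $\Theta$ are of order $\ell^{-2\nu}$, and the fourth is of order $\ell^{-8\nu}$. Thus $N\Theta/k\le C\ell^{8\nu+4}$, and \eqref{fo:reduction} gives $\cE\le CN^{-\theta}$.

If $\eta>0$, each parameter exceeds the corresponding power of $\ell$ by a factor at most $C_\eta\ell^{r^2\eta}$. The same computation gives $\cE\le C_\eta N^{-\theta+C'\eta}$, with $C'$ depending only on $r$. All these rules are faithful, and fixing $\xi$ gives pure ones.

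\vskip 4pt\noindent\textbf{Step 2: Lower bounds.}
Assume $(\mathrm D_\eta)$, and set
\[
\nu'=\nu+\eta,\qquad L=N^{1/(14\nu'+6)},\qquad k=\lfloor L^{4\nu'+2}\rfloor\le N^{1/3}.
\]
Then $\sqrt{k^3h}\le\sqrt T\,L^{-\nu'}$, so \eqref{fo:gap} holds with $c_0$ independent of $N$. Moreover $LNk^{-3/2}\ge L^{8\nu'+4}\ge k^2$. Proposition~\ref{pr:lower} and \eqref{fo:reduction} give
\[
E_N\ge chk-Ch\ge cN^{-(5\nu'+2)/(7\nu'+3)}
\]
for large $N$. Taking $\eta=0$ completes the proof of (ii), and letting $\eta\downarrow0$ completes that of (iii).

For (i), take $L=1/2$, for which \eqref{fo:gap} always holds, and $k=\lfloor N^{2/7}\rfloor$. We obtain $\EE|R_N|^2\ge cN^{4/7}$, hence $E_N\ge cN^{-5/7}$.
\end{proof}

The chattering lemma approximates the relaxed control itself, and not only the state. If we ask that the time spent on each action be reproduced, the dependence on arithmetic disappears.

\begin{corollary}
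Under Assumption~\ref{as:additive}, the infimum over pure memoryless rules of
\[
\mathcal D=\Bigl\|\max_{n\le N}\Bigl|h\sum_{i<n}\delta_{a_i}-\int_0^{t_n}\pi(X_t)dt\Bigr|\Bigr\|_2
\]
is of exact order $N^{-2/3}$. The same holds for the infimum over all memoryless rules.
\end{corollary}

\begin{proof}
Append to the state a component in $\RR^A$ with drift $\delta_a$ and no noise. Theorem~\ref{th:systematic} and \eqref{fo:euler} apply to the enlarged system, and the rule does not read the new component. This gives the upper bound, and we may again fix $\xi$.

Conversely, \eqref{fo:quadrature} with $f=b_0$ and Gronwall's inequality give $\cE\le C(\mathcal D+h)$. Using \eqref{fo:quadrature} with $f=\pi$, we deduce
\[
h\Bigl\|\sum_{i<N}\bigl(\delta_{a_i}-\pi(\hat X_i)\bigr)\Bigr\|_2\le C(\mathcal D+h).
\]
The proof of Proposition~\ref{pr:lower} uses the drift of $\hat X$ only through the bound $K$. It therefore applies unchanged to this sum, with $a$, $\mu$ and $\lambda$ replaced by $\delta_a$, $\pi$ and the identity. Nonzero integer vectors have norm at least $1$, so \eqref{fo:gap} holds with $c_0=T^{-1/2}$, $k=\lfloor N^{1/3}\rfloor$ and $L=N$. The $L^2$ norm of the sum is thus at least $cN^{1/3}$.
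\end{proof}

\section{\textbf{What Changes without a Clock, or with a Memory?}}
\label{se:discussion}

The rules of Theorem~\ref{th:main} use the time index and ignore the past states. Both features affect the rate. In particular, the rate obtained in \cite{CL} cannot be improved by any stationary policy, even one designed for the given grid.

\begin{proposition}
Under Assumption~\ref{as:additive}, the infimum of $\cE$ is of exact order $N^{-1/2}$ over stationary rules, and of exact order $N^{-1}$ over general rules.
\end{proposition}

\begin{proof}
Since $\mu$ is continuous and not constant, there is a ball $B$ on which $\operatorname{dist}(\mu(x),A)\ge c$.

\vskip 4pt\noindent\textbf{Step 1: Stationary rules.}
The upper bound is the theorem of \cite[Section 5]{CL}. It also follows from \eqref{fo:reduction}, since independent sampling from $\pi$ makes $R$ a martingale with bounded increments.

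For the lower bound, take any stationary rule and set
\[
g(x,t)=u(x,t)-\mu(x),\qquad v_n(x)=\EE[R_N-R_n\,|\,\hat X_n=x],\qquad\cV=\|R^*\|_2^2.
\]
The martingale $R_n+v_n(\hat X_n)$ ends at $R_N$, so
\[
\sum_{n<N}\EE\bigl|g(\hat X_n,U_n)+v_{n+1}(\hat X_{n+1})-v_n(\hat X_n)\bigr|^2\le\cV.
\]
Choose a cube uniformly among the grid cubes of side $\sqrt h$ contained in $B$, and then three independent uniform points $x_1,x_2,x_3$ in it. Let $g_i=g(x_i,U_i')$, with new independent uniform variables $U_i'$. Put $n_0=\lceil N/2\rceil$. By Lemma~\ref{le:density}, for $n_0\le n<N$ the law of $(x_1,U_1',x_2)$ is at most $C$ times the law of $(\hat X_n,U_n,\hat X_{n+1})$, and the law of $x_2$ is at most $C$ times that of $\hat X_{n_0}$. Therefore
\[
\sum_{n=n_0}^{N-1}\EE|g_1+v_{n+1}(x_2)-v_n(x_1)|^2\le C\cV,\qquad\EE|v_{n_0}(x_2)|^2\le C\cV.
\]
Let $\bar v$ be the average of $v_{n_0},\dots,v_{N-1}$. As $v_N=0$, the average of $v_{n_0+1},\dots,v_N$ is $\bar v-v_{n_0}/(N-n_0)$. Jensen's inequality gives
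\[
\EE|g_1+\bar v(x_2)-\bar v(x_1)|^2\le C\cV/N.
\]
The same holds with the indices exchanged. Adding the two variables, we find $\EE|g_1+g_2|^2\le C\cV/N$, and likewise for the other two pairs. But
\[
2g_1=(g_1+g_2)+(g_1+g_3)-(g_2+g_3),
\]
and $|g_1|\ge c$ by the choice of $B$. Hence $\cV\ge cN$, and we conclude by \eqref{fo:reduction}.

\vskip 4pt\noindent\textbf{Step 2: General rules.}
For the upper bound we use sum-up rounding \cite{SBD}. Let $z_n=\sum_{i<n}(\pi(\hat X_i)-\delta_{a_i})$, and let $a_n$ index a largest entry of $z_n+\pi(\hat X_n)$. The entries of this vector sum to $1$, so the largest is positive. By induction all the entries of $z_n$ exceed $-1$. Since they sum to zero, they are bounded. Thus $R_n=-\lambda(z_n)$ is bounded, and $\cE\le Ch$.

For the lower bound, let $n=N-1$. For any rule, the increment of $\hat X-X$ over the last step is
\[
h\bigl(a_n-\mu(X_{t_n})\bigr)+h\bigl(b_0(\hat X_n)-b_0(X_{t_n})\bigr),
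\]
up to a term of $L^2$ norm $O(h^{3/2})$. It follows that
\[
h\,\|\operatorname{dist}(\mu(X_T),A)\|_2\le C\cE+Ch^{3/2}.
\]
Since $\PP(X_T\in B)>0$, we get $\cE\ge ch$ for large $N$.
\end{proof}

Two cases are left open. If $(\mathrm D_\eta)$ fails for some $\eta>0$, we have not determined the order of $E_N$ within the range given by Theorem~\ref{th:main}(i). And if the differences $b(x,a)-b(x,a')$ depend on $x$, Theorem~\ref{th:systematic} still applies, but the arithmetic of the actions varies with the state and we do not know the optimal exponent in general.

\end{document}
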